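# First Order Critics for Optimal Membranes: Point Loads Need Only Finitely Many Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

The stiffest pre-stressed membrane for a given load solves a convex problem over matrix-valued measures. For point loads, computed optima collapse onto a few straight strings. Bołbotowski and Bouchitté left open whether such a truss solution always exists, and related the question to a conjectured extension property of monotone maps. We prove that it exists, in every dimension and for arbitrary anchors. Its only joints are loads and anchors, and for $N$ loads and fully clamped anchors it has at most $(d+1)N$ strings, which is sharp. The proof has a parallel in the First Order GAN, whose pairwise penalty is the energy of a system of strings: a critic constrained only on a support is given the correct gradients without changing its value. We also show that monotone maps can be extended so as to preserve any one potential, but in general not their whole metric. As applications, we obtain an exact finite cone program and finite vaults of least volume.

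## 1 Introduction

A membrane resists a transverse load only if it is under tension. In the optimal membrane problem [3], a fixed amount of self-equilibrated tension is distributed so that a given load does as little work as possible. The same convex problem describes the vault of least volume when loads may be applied at any height [2], a question that goes back to Rozvany and Prager [15].

The unknown is a matrix-valued measure, and a finite load gives no obvious reason for a finite solution. In Michell's closely related problem, three point forces can already require a continuum of bars [12, 6]. The membranes computed in [3] for point loads are nevertheless trusses. This raises the following question: does a finite load always admit an optimal membrane made of finitely many strings?

Our approach has a parallel in generative modeling. Seward et al. [16] train a critic $u$ with the pairwise penalty $(u(x)-u(y))^2/|x-y|$. They observe that this penalty sees the critic only on the supports of the data, which leaves its gradient free. They then stretch a support slightly and impose a condition on the gradient that does not change the optimal value.

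Their penalty is the elastic energy of a string from $x$ to $y$, while the energy of a membrane is a penalty on the gradient. To compare strings with membranes, we therefore need the same passage from pairwise to first order information. We ask for four things:

- **A.** The design is optimal among all membranes.
- **B.** It consists of finitely many straight strings.
- **C.** Every string ends at loads or anchors.
- **D.** A critic known only at loads and anchors can be given valid gradients everywhere at no cost.

Section 2 fixes the setting, and Section 3 derives the first three requirements from earlier work. Section 4 formalizes the fourth and decides which extension property of monotone maps is true. Section 5 turns pairwise critics into strings. Section 6 adds first order information and contains the main results, which Section 7 applies.

## 2 Notation, Definitions and Assumptions

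Let $X\subset\mathbb R^d$ be compact and convex, and let $\Sigma\subseteq\Gamma\subseteq X$ be compact with $\Gamma\ne\emptyset$. The anchors $\Gamma$ absorb in-plane forces, and those in $\Sigma$ also absorb transverse forces. The load $\mu$ is a finite signed measure on $X$. Put
$$K=\operatorname{supp}\mu\cup\Gamma .$$
Let $\mathcal U$ be the space of smooth functions on $\mathbb R^d$ that vanish near $\Sigma$. Let $\mathcal W$ be the space of smooth vector fields that vanish near $\Gamma$.

**Definition 1 (Membrane).** A membrane is a finite measure $\sigma$ on $X$ with values in the positive semidefinite matrices, such that $\int\nabla w:d\sigma=0$ for all $w\in\mathcal W$. Its compliance and its cost are
$$\mathcal C(\sigma)=\sup_{u\in\mathcal U}\Big\{\int u\,d\mu-\frac12\int\nabla u\otimes\nabla u:d\sigma\Big\},\qquad J(\sigma)=\operatorname{tr}\sigma(X)+\mathcal C(\sigma).$$
We write $Z=\inf_\sigma J(\sigma)$.

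Since $\mathcal C(t\sigma)=\mathcal C(\sigma)/t$, minimizing $J$ is the same, up to scaling, as minimizing compliance under a budget on the trace.

The setting of [3] is $X=\overline\Omega$ and $\Gamma=\partial\Omega$ for a bounded convex domain $\Omega$. Ours also allows isolated anchors and free edges. It covers a loaded non-convex domain with $\Sigma=\Gamma=\partial\Omega$ as well, by taking $X=\operatorname{conv}\overline\Omega$. In that case multiplication by $1_\Omega$ preserves $\mathcal U$ and $\mathcal W$. Restricting a membrane to $\Omega$ thus preserves its compliance, and optimal membranes are carried by $\Omega$.

For $x\neq y$ let $n_{xy}=(x-y)/|x-y|$ and $\sigma_{xy}=n_{xy}\otimes n_{xy}\,\mathcal H^1|_{[x,y]}$.

**Definition 2 (Finite Truss).** A finite truss is a finite list of strings $[x_e,y_e]\subseteq X$ with tensions $t_e>0$ such that $\sigma=\sum_e t_e\sigma_{x_ey_e}$ is a membrane. The endpoints of the strings are its joints. Its pairwise cost is
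$$J_P=\sum_e t_e|x_e-y_e|+\sup_{u\in\mathcal U}\Big\{\int u\,d\mu-\frac12\sum_e t_e\frac{(u(x_e)-u(y_e))^2}{|x_e-y_e|}\Big\}.\tag{1}$$

Cauchy–Schwarz along each string gives $J_P\ge J(\sigma)\ge Z$. For $\mu=\mathbb P-\mathbb Q$ and tensions $2\lambda\,\mathbb P\otimes\mathbb Q$, the supremum in Eq. 1 has the form of the penalized Wasserstein divergence of [16].

**Definition 3 (Critic).** Let $S\supseteq\operatorname{supp}\mu$ be compact. A critic on $S$ is a continuous pair $(u,w):S\to\mathbb R\times\mathbb R^d$ such that $u=0$ on $S\cap\Sigma$, $w=0$ on a neighborhood of $S\cap\Gamma$ in $S$, and for all $x,y\in S$
$$Q(x,y):=|x-y|^2-\langle w(x)-w(y),x-y\rangle-\tfrac12(u(x)-u(y))^2\ge0.\tag{2}$$
Its value is $\int u\,d\mu$. The supremum of these values is $D(S)$, and a critic that attains it is optimal.

**Definition 4 (First Order Critic).** A first order critic is a pair $(u,w)\in\mathcal U\times\mathcal W$ such that, on all of $\mathbb R^d$,
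$$M(u,w):=I-\tfrac12(\nabla w+\nabla w^\top)-\tfrac12\nabla u\otimes\nabla u\succeq0 .$$

First order critics give lower bounds. By Definition 1, every membrane satisfies
$$J(\sigma)\ge\int u\,d\mu+\int M(u,w):d\sigma\ge\int u\,d\mu.\tag{3}$$

**Assumption 1 (The Load Can Be Carried).** $Z<\infty$.

This holds in the setting of [3] whenever $\Sigma\neq\emptyset$.

**Assumption 2 (Point Loads).** $\mu=\sum_{i=1}^N\mu_i\delta_{a_i}$, where $N\ge1$, all $\mu_i\neq0$, and $A=\{a_1,\dots,a_N\}$ consists of distinct points of $X\setminus\Sigma$.

## 3 Requirements Suggested by Related Work

For scalar conductors, Bouchitté and Buttazzo [5] identified the optimal material with an optimal transport density. Point sources then lead to finitely many transport rays.

Bołbotowski and Bouchitté [3] developed the corresponding theory for membranes, and theirs is the work closest to ours. The two-point inequality in Eq. 2 and its differential form are due to them. They prove existence of optimal measures and duality with critics defined on the whole domain. They also show that systems of strings with joints anywhere have infimum $Z$. An infimum does not supply a design, which leads to the first requirement.

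**Requirement 1 (Optimality).** The membrane satisfies $J(\sigma)=Z$.

The distinction matters for Michell trusses, where minimizing sequences of bars converge to curved continua [6]. For membranes, truss solutions are found in [3] for particular loads, including a single force, and are observed numerically for others. The case of a general finite load is left open there, and we know of no later solution. A finiteness result for a different problem, that of grillages in bending, is given in [4].

**Requirement 2 (Finiteness).** The membrane is a finite truss with $J_P=J(\sigma)$.

Finiteness alone does not say where the joints are. Milton [13] and Bouchitté, Mattei, Milton and Seppecher [7] studied webs under tension with forces applied at prescribed points. In [7] it is shown that if some web supports the forces, then a web joining those points pairwise does too. This is the nearest precedent for the next requirement. It concerns feasibility for fixed points of application, whereas the deflections of a membrane and the heights of a vault are part of the optimization.

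**Requirement 3 (No Free Joints).** All joints lie in $K$.

Table 1 summarizes the situation.

| Problem with point data | Finite solution without free joints |
|---|---|
| Optimal conductor [5] | yes |
| Michell truss [12, 6] | no |
| Feasible web under tension [7] | yes |
| Optimal membrane or vault [3, 2] | previously open; yes by Theorem 4 |

*Table 1: Finite solutions in related design problems.*

## 4 The Extension Requirement

Restricting the joints to a set $S$ removes constraints from the dual problem. The value $D(S)$ could therefore exceed $Z$. By Eq. 3, the following property rules this out.

**Requirement 4 (Free First Order Information).** The value of every critic on $S$ is a limit of values of first order critics.

This is a question about monotone maps, because Eq. 2 says that $v=\mathrm{id}-w$ is monotone with a margin set by $u$. Following [3], associate with a monotone, possibly set-valued map $v$ the length
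$$\ell_v(x,y)=\inf\big\{\sqrt{2\langle p-q,x-y\rangle}:p\in v(x),\ q\in v(y)\big\}.$$
Let $c_v(x,y)$ be the infimum of the total $\ell_v$-length of finite chains from $x$ to $y$ in the domain of $v$. Eq. 2 holds exactly when $u$ is 1-Lipschitz for the pseudometric $c_v$.

Extending $v$ creates new chains, and these may be shortcuts. In [3], the existence of truss solutions for discrete loads is related to a conjectured extension property of monotone maps. One can try to avoid shortcuts for one potential at a time, or for all distances at once. The next theorem decides both versions. The formulations are our own, and our results on trusses do not rely on the reduction in [3].

For a bounded convex domain $\Omega$, let $\mathcal M_\Omega$ be the set of maximal monotone maps with domain $\mathbb R^d$ that equal the identity outside $\overline\Omega$.

**Theorem 1.** *Let $\partial\Omega\subseteq S\subseteq\overline\Omega$, and let $v_0:S\to\mathbb R^d$ be monotone and equal to the identity on $\partial\Omega$.*

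1. *For every $u:S\to\mathbb R$ that is 1-Lipschitz for $c_{v_0}$, there are an extension $v\in\mathcal M_\Omega$ of $v_0$ and an extension of $u$ that is 1-Lipschitz for $c_v$.*
2. *There is an example, with $\Omega$ a disk and six points in $S\cap\Omega$, in which no extension $v\in\mathcal M_\Omega$ has $c_v=c_{v_0}$ on $S\times S$.*

*Proof.* See Appendix A. ∎

Every extension has $c_v\le c_{v_0}$ on $S\times S$. Taking $u=c_{v_0}(\cdot,\Sigma)$ in part 1 thus preserves the distance from every point of $S$ to a nonempty set $\Sigma\subseteq\partial\Omega$. Taking a Kantorovich potential preserves the transport distance between two given finitely supported probability measures. By part 2, the extension has to depend on the potential. This is enough for Requirement 4, which treats one critic at a time.

## 5 The Pairwise Penalized Problem

Consider one string of length $\ell$ whose endpoints differ in deflection by $\Delta$. For a transverse force $ts$,
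$$\sup_\Delta\Big\{ts\Delta-\frac{t\Delta^2}{2\ell}\Big\}=\frac12t\ell s^2,\tag{4}$$
and the maximizer has slope $s$ whatever the length. This is the computation that motivates the weight $1/|x-y|$ in [16]. Here it shows that the cost is linear in the tensions once the slopes are fixed. The tensions themselves arise as Lagrange multipliers for Eq. 2.

**Theorem 2.** *Let $S$ be compact with $\operatorname{supp}\mu\subseteq S\subseteq X$ and $D(S)<\infty$. There is a membrane*
$$\sigma=\int\sigma_{xy}\,d\Pi(x,y)+\sigma_0\tag{5}$$
*with $J(\sigma)\le D(S)$. Here $\Pi$ is a nonnegative measure on pairs of distinct points of $S$ with $\int|x-y|\,d\Pi<\infty$, and $\sigma_0\succeq0$ is carried by $S$.*

*If $S$ is finite, there is a finite truss with joints in $S$, with $J_P\le D(S)$, and with at most $|S\setminus\Sigma|+d\,|S\setminus\Gamma|$ strings.*

*Proof.* See Appendix A. ∎

Theorem 2 does not yet give optimality. A critic on $S$ has no gradients, so it cannot be inserted into Eq. 3.

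## 6 First Order Critics and Optimal Trusses

We supply the gradients in three steps.

- Scale the critic down slightly, and use the slack to stretch $\Gamma$ into a neighborhood on which $w=0$.
- Extend $u$ and $w$ together to all of $\mathbb R^d$.
- Mollify, which preserves Eq. 2 because the inequality is convex in the critic and invariant under translations.

The inverse distance average that extends the critic in [16] enforces an averaged slope condition, whereas we need Eq. 2 for every pair. We use the identity
$$Q=\big|\Delta x-\tfrac12\Delta w\big|^2-\big|\tfrac12\Delta w\big|^2-\tfrac12(\Delta u)^2,\tag{6}$$
where $\Delta$ denotes the difference between two points. It says that $(w/2,u/\sqrt2)$ is a 1-Lipschitz function of $x-w/2$. This is Minty's change of variables [14] with one more coordinate in the target, and Kirszbraun's theorem [9] applies to it.

**Theorem 3.** *For every load, $K$ fulfills Requirement 4 and $Z=D(K)$. Under Assumption 1 there is an optimal membrane of the form in Eq. 5 with $S=K$. Outside $K$, it is a superposition of straight strings with both ends in $K$.*

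For diffuse loads we do not claim that $\sigma_0$ vanishes. For point loads it can be removed, and finitely many anchors suffice.

**Theorem 4.** *Under Assumptions 1 and 2 there is a finite truss with $J_P=Z$ whose joints lie in $A\cup\Gamma$. It thus fulfills Requirements 1 to 3. It has at most $(d+1)N$ strings if $\Sigma=\Gamma$, and at most $3(d+1)N$ strings in general.*

An optimal critic also locates all other optimal membranes. Call a set $T\subseteq K$ *taut* for a critic if $Q=0$ on $T\times T$.

**Theorem 5.** *Suppose that there is an optimal critic on $K$. Then every optimal membrane is supported in the union of the convex hulls of its taut sets. Under Assumption 2, an optimal critic exists if $\Sigma\ne\emptyset$ and $A\subseteq\Gamma\cup\operatorname{int}\operatorname{conv}\Gamma$.*

*Proof of Theorems 3 to 5.* See Appendix A. ∎

## 7 Applications

### 7.1 An Exact Cone Program

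Let $\Omega=\{z:\langle\nu_k,z\rangle<b_k,\ 1\le k\le m\}$ be bounded, with unit normals $\nu_k$. Let $X=\overline\Omega$ and $\Sigma=\Gamma=\partial\Omega$.

**Corollary 1.** *Under Assumption 2, $Z$ is the maximum of $\sum_i\mu_iu_i$ over $u_i\in\mathbb R$ and $w_i\in\mathbb R^d$ subject to*
$$\tfrac12(u_i-u_j)^2+\langle w_i-w_j,a_i-a_j\rangle\le|a_i-a_j|^2\qquad(i<j),$$
$$\langle\nu_k,a_i-\tfrac12w_i\rangle+\sqrt{\tfrac14|w_i|^2+\tfrac12u_i^2}\le b_k\qquad(\text{all }i,k).$$

*Proof.* Put $c_i=a_i-w_i/2$, and let $r_i$ be the square root above. By Eq. 6, $Q(a_i,z)=|z-c_i|^2-r_i^2$ for $z\in\partial\Omega$. The closed ball with center $c_i$ and radius $r_i$ contains $a_i\in\Omega$. Hence its interior misses $\partial\Omega$ exactly when the ball lies in $\overline\Omega$. The constraints therefore describe the critics on $K$. Apply Theorems 3 and 5. ∎

The continuum problem is thus a second order cone program in $(d+1)N$ variables, with no discretization error.

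### 7.2 Vaults of Least Volume

Let $\Sigma=\Gamma$. A *vault* is a compactly supported, positive semidefinite $(d+1)\times(d+1)$ matrix measure $\tau$ on $X\times\mathbb R$ such that
$$\int\nabla\psi:d\tau=\int\psi_{d+1}\,d\hat\mu$$
for every smooth field $\psi$ that vanishes near $\Gamma\times\{0\}$. Here $\hat\mu$ may be any compactly supported finite signed measure that projects onto $\mu$. The volume of the vault is the total trace of $\tau$. This describes a hanging net, and its mirror image is in compression. The reduction of this problem to the membrane problem is due to Bołbotowski [2].

**Corollary 2.** *Under Assumptions 1 and 2, the least volume is $\sqrt2Z$. It is attained by at most $(d+1)N$ straight bars, whose joints are anchors or lie on the vertical lines through the loads.*

*Proof.* Let $\sigma$ be the projection to $X$ of the horizontal block of $\tau$, and let $\rho$ be the total mass of its last diagonal entry. Testing with $\psi=(w(x),0)$ shows that $\sigma$ is a membrane. Testing with $\psi=(0,u(x))$ and using $\tau\succeq0$ gives $\mathcal C(\sigma)\le\rho/2$. The volume is therefore at least
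$$\operatorname{tr}\sigma(X)+2\mathcal C(\sigma)=\sqrt2\,J(\sigma/\sqrt2)\ge\sqrt2Z.$$

Conversely, take the truss of Theorem 4, with the deflection $u^*$, lengths $\ell_e$ and slopes $s_e$ of Lemma 4. Lift each joint $x$ to $(x,u^*(x)/\sqrt2)$. Give bar $e$ a force equal to $\sqrt2\,t_e/\ell_e$ times its lifted length. Eq. 7 is then the equilibrium condition, and the volume is $\sqrt2\sum_et_e\ell_e(1+s_e^2/2)\le\sqrt2Z$. ∎

### 7.3 The Number of Strings Is Sharp

Let $d\ge2$. Let $\Sigma=\Gamma$ consist of the vertices of $N$ widely separated regular simplices of circumradius 1, and place a unit load at each center.

Join each center to its vertices with tension $1/(\sqrt2(d+1))$. This truss has $J_P=\sqrt2N$. The critic with $w=0$ and $u=\sqrt2$ at the centers has the same value, so both are optimal.

The only taut sets with more than one point consist of a center and one of its vertices. By Theorem 5, every optimal truss lies on these spokes. Each center must be a joint, since otherwise $J_P=\infty$. Balance at a center requires all $d+1$ directions. Hence $(d+1)N$ strings are necessary.

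## A Proofs

Besides textbook convex analysis and Brouwer's theorem, we use the following results.

- A 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space [9]. The same holds for real functions on any pseudometric space [11].
- A monotone map $\mathbb R^d\to\mathbb R^d$ is continuous almost everywhere [1].
- Let $L$ be linear on a vector space, and let $G$ be a pointwise convex map from that space into $C(\Lambda)$, with $\Lambda$ compact and $G(0)<0$. If $V=\sup\{L:G\le0\}$ is finite, then $V=\sup\{L-\int G\,dm\}$ for some finite measure $m\ge0$ [10, §8.3].
- Every point in the convex hull of a connected subset of $\mathbb R^n$ is a convex combination of at most $n$ points of that subset (Fenchel–Bunt, see [8]).

**Proof of Theorem 1.** Part 2 is Lemma 2. Part 1 follows from Lemma 1 in three steps.

- *We have $v_0(S)\subseteq\overline\Omega$.* Let $y\in S\cap\Omega$ with $v_0(y)\neq y$. By monotonicity, the open ball $\{z:\langle z-v_0(y),z-y\rangle<0\}$ misses $\partial\Omega$. Its closure contains $y$, so the ball lies in $\Omega$. Its closure also contains $v_0(y)$. In particular, $w=\mathrm{id}-v_0$ and $u$ are bounded.

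- *Extension to the exterior.* For $x\notin\overline\Omega$, let $z\in\partial\Omega$ be its nearest point in $\overline\Omega$, and set $w(x)=0$ and $u(x)=u(z)$. Eq. 2 holds for two exterior points because the projection is 1-Lipschitz. For $y\in S$, both $\langle x-z,z-y\rangle$ and $\langle x-z,z-v_0(y)\rangle$ are nonnegative. Hence
$$\langle x-v_0(y),x-y\rangle\ge\langle z-v_0(y),z-y\rangle\ge\tfrac12(u(z)-u(y))^2 .$$

- *Extension to the whole space.* Apply Lemma 1, and let $v$ have the graph $\{(\Phi(s),\Phi(s)-W(s)):s\in\mathbb R^d\}$. This map is monotone, has domain $\mathbb R^d$, and extends $v_0$. The extended function $u$ is 1-Lipschitz for $c_v$. The two components of a graph point sum to $2s$, so $\mathrm{id}+v$ is onto and $v$ is maximal. Finally, let $p\in v(x)$ with $x\notin\overline\Omega$. For small $t>0$, the point $y=x+t(p-x)$ is exterior, so $y\in v(y)$. Monotonicity gives $-t(1-t)|p-x|^2\ge0$, and so $p=x$. ∎

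**Lemma 1 (joint extension).** *Let $(u,w)$ be bounded and satisfy Eq. 2 on a nonempty set $E\subseteq\mathbb R^d$. There are bounded continuous maps $U,W$ on $\mathbb R^d$ with the following properties.*

1. *The map $\Phi(s)=s+W(s)/2$ is onto.*
2. *Any two triples $(\Phi(s),U(s),W(s))$, read as $(x,u,w)$, satisfy Eq. 2.*
3. *These triples include $(x,u(x),w(x))$ for every $x\in E$.*

*In particular, $(u,w)$ has a bounded extension to $\mathbb R^d$ that satisfies Eq. 2, with $u$ uniformly continuous and $w$ Lebesgue measurable.*

*Proof.* By Eq. 6, the assignment
$$x-w(x)/2\mapsto\big(w(x)/2,\ u(x)/\sqrt2\big)$$
is well defined and 1-Lipschitz. Extend it by Kirszbraun's theorem, and compose with the projection onto a closed ball that contains its original range. Call the result $(W/2,U/\sqrt2)$.

Claim 3 holds by construction, and claim 2 follows from Eq. 6. For any $x$, the continuous map $s\mapsto x-W(s)/2$ has bounded range. By Brouwer's theorem it has a fixed point, which proves claim 1.

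For $x\notin E$, choose $s$ with $\Phi(s)=x$ and set $(u,w)(x)=(U,W)(s)$. By claim 2, $U$ is constant on each fiber of $\Phi$, and
$$\tfrac12(u(x)-u(y))^2\le|x-y|^2+2\|W\|_\infty|x-y| .$$
So $u$ is uniformly continuous. The map $\mathrm{id}-w$ is monotone, so $w$ is measurable. ∎

**Lemma 2 (an unavoidable shortcut).** *Identify $\mathbb R^2$ with $\mathbb C$, and let $\Omega=\{|z|<10\}$ and $\omega=e^{2\pi i/3}$. For $k=0,1,2$ put*
$$x_k=\omega^k(1+3i),\qquad v_0(x_k)=\omega^k(-1+3i),$$
$$y_k=\omega^k(1-3i),\qquad v_0(y_k)=\omega^k(-1-3i).$$
*Let $v_0$ be the identity on $\partial\Omega$. Then $v_0$ is monotone, and $c_{v_0}(x_k,y_k)=\sqrt{72}$ for all $k$. Every monotone extension $v$ whose domain contains $0$ has $c_v(x_k,y_k)\le8<\sqrt{72}$ for some $k$.*

*Proof.* Write $q(x,y)=2\langle v_0(x)-v_0(y),x-y\rangle$. Direct computation gives
$$q(x_j,x_k)=q(y_j,y_k)=48\quad(j\ne k),\qquad q(x_j,y_k)=32+40\cos\frac{2\pi(j-k)}3 .$$
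The last expression is $72$ for $j=k$ and $12$ otherwise.

For each of the six points $x$, the segment $[x,v_0(x)]$ has length 2 and a midpoint of modulus 3. Hence $q(x,z)\ge2(7^2-1)=96$ for $z\in\partial\Omega$. This proves monotonicity.

Consider a chain from $x_k$ to $y_k$ without repeated points. If it visits $\partial\Omega$, its length is at least $\sqrt{96}$. Otherwise, a chain of two steps has length $\sqrt{48}+\sqrt{12}=\sqrt{108}$, and a longer chain has length at least $3\sqrt{12}=\sqrt{108}$. So the direct step is shortest.

Now let $p\in v(0)$. The six points sum to zero, and each has $\langle v_0(x),x\rangle=8$. The six nonnegative numbers $2\langle v_0(x)-p,x\rangle$ therefore sum to $96$. Their square roots sum to at most $\sqrt{6\cdot96}=24$. One of the three chains $x_k,0,y_k$ thus has length at most $8$. ∎

**Proof of Theorem 2.** If $S$ has at most one point, then $D(S)<\infty$ forces $\int u\,d\mu=0$ on $\mathcal U$, and the empty truss works. Otherwise:

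- Lemma 3 gives the membrane in Eq. 5, and a finite truss when $S$ is finite.
- Lemma 4 reduces the number of strings. ∎

**Lemma 3 (tensions as multipliers).** *Under the hypotheses of Theorem 2, there is a membrane of the form in Eq. 5 with $J(\sigma)\le D(S)$. If $S$ is finite, it is a finite truss with joints in $S$ and $J_P\le D(S)$.*

*Proof.* Let $\Lambda$ be the closure of $\{(x,y,n_{xy}):x,y\in S,\ x\ne y\}$, which is compact. For a smooth scalar or vector function $g$, define a continuous function on $\Lambda$ by
$$\partial g(x,y,n)=\int_0^1(n\cdot\nabla)g\,(y+t(x-y))\,dt .$$
For $x\ne y$ it equals $(g(x)-g(y))/|x-y|$. On $\mathcal U\times\mathcal W$ put
$$G(u,w)=\tfrac12(\partial u)^2+n\cdot\partial w-1.$$
This map is convex, $G(0,0)=-1$, and $G=-Q/|x-y|^2$ off the diagonal. Pairs with $G\le0$ thus restrict to critics on $S$, so
$$V:=\sup\Big\{\int u\,d\mu:G(u,w)\le0\Big\}\le D(S).$$

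Let $m$ be a multiplier for this problem. The Lagrangian is affine in $w$ and bounded above. Hence $\int n\cdot\partial w\,dm=0$ for all $w\in\mathcal W$, and
$$V=m(\Lambda)+\sup_{u\in\mathcal U}\Big\{\int u\,d\mu-\frac12\int(\partial u)^2dm\Big\}.$$

Define $\sigma$ by its action on continuous matrix fields $\Psi$:
$$\int\Psi:d\sigma=\int_\Lambda\int_0^1n^\top\Psi(y+t(x-y))\,n\,dt\,dm .$$
It is positive semidefinite, and it is carried by $X$ because $X$ is convex. It annihilates $\nabla w$ for all $w\in\mathcal W$, and its total trace is $m(\Lambda)$. Jensen's inequality gives $\int\nabla u\otimes\nabla u:d\sigma\ge\int(\partial u)^2dm$. Hence $J(\sigma)\le V$.

The off-diagonal part of $m$, divided by $|x-y|$, gives $\Pi$. The diagonal part gives $\sigma_0$. If $S$ is finite, then $\Lambda$ has no diagonal points, and the formula for $V$ is Eq. 1. ∎

**Lemma 4 (removing strings).** *Let $S$ be finite. The truss in Lemma 3 can be replaced by one with joints in $S$ and at most $|S\setminus\Sigma|+d|S\setminus\Gamma|$ strings, with the following property. There is a function $u^*$ on $S$, zero on $S\cap\Sigma$, such that the lengths $\ell_e=|x_e-y_e|$ and slopes $s_e=(u^*(x_e)-u^*(y_e))/\ell_e$ satisfy*
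$$\sum_et_es_e\,(u(x_e)-u(y_e))=\int u\,d\mu,\qquad\sum_et_e\langle n_{x_ey_e},w(x_e)-w(y_e)\rangle=0\tag{7}$$
*for all $(u,w)\in\mathcal U\times\mathcal W$, and*
$$J_P\le\sum_et_e\ell_e(1+s_e^2/2)\le D(S).$$

*Proof.* For the truss of Lemma 3, the supremum in Eq. 1 is that of a concave quadratic function of finitely many variables. It is finite, so it is attained at some $u^*$. Stationarity and the membrane condition give Eq. 7. They also give $J_P=\sum_et_e\ell_e(1+s_e^2/2)$.

Freeze the slopes, and minimize this linear expression over $t\ge0$ subject to Eq. 7. This linear program is feasible and bounded below, and it has $|S\setminus\Sigma|+d|S\setminus\Gamma|$ equality constraints. A basic optimal solution has at most that many nonzero entries.

By the second identity in Eq. 7, this solution is a truss. Substitute the first identity into Eq. 1 and apply Eq. 4 to each string. This gives the bound on $J_P$. ∎

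**Proof of Theorem 3.**

- Lemma 5 with $\theta\to1$ and $\varepsilon\to0$ shows that $K$ fulfills Requirement 4.
- Eq. 3 then gives $D(K)\le Z$.
- If $D(K)$ is finite, Theorem 2 gives a membrane of the required form with $J(\sigma)\le D(K)$. It is therefore optimal, and $Z=D(K)$. ∎

**Lemma 5 (stretching and smoothing).** *Let $(u,w)$ be a critic on a compact set $S\supseteq K$, and let $0<\theta<1$ and $\varepsilon>0$. There is a first order critic $(\tilde u,\tilde w)$ with $|\tilde u-\theta u|\le\varepsilon$ on $S$. If $(u,w)$ is constant on a ball $B(x_0,2r)\subseteq S$, we can also achieve $M(\tilde u,\tilde w)=I$ on $B(x_0,r)$.*

*Proof.* **Stretching.** Since $Q$ is concave in the critic, the pair $(\theta u,\theta w)$ satisfies
$$Q(x,y)\ge(1-\theta)|x-y|^2 .\tag{8}$$
Choose $\rho>0$ such that $w=0$ on $S_0=\{x\in S:\operatorname{dist}(x,\Gamma)\le\rho\}$. On $S_0$ the function $\theta u$ is $\sqrt2$-Lipschitz. Let $g$ be a $\sqrt2$-Lipschitz extension of it to $\mathbb R^d$.

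For $0<\delta<\rho$, assign the pair $(g,0)$ to the closed $\delta$-neighborhood $\Gamma_\delta$ of $\Gamma$. This agrees with $(\theta u,\theta w)$ on $S\cap\Gamma_\delta$, and Eq. 2 holds within $S_0\cup\Gamma_\delta$.

For $x\in\Gamma$ and $y\in S\setminus S_0$, Eq. 8 gives $Q(x,y)\ge(1-\theta)\rho^2$. Moving $x$ by at most $\delta$ changes $Q$ by $O(\delta)$. This is uniform in $x$ and $y$, because $g$ is Lipschitz and all data are bounded. For small $\delta$, Eq. 2 therefore holds on $S\cup\Gamma_\delta$.

**Extension.** Lemma 1 extends this pair to a pair $(u_1,w_1)$ on $\mathbb R^d$. For all $x$ and $h$,
$$\tfrac12(u_1(x+h)-u_1(x))^2+\langle w_1(x+h)-w_1(x),h\rangle\le|h|^2 .$$

**Smoothing.** Convolve with a smooth probability density supported in a ball of radius $\eta<\delta$ about the origin, and call the result $(u_2,\tilde w)$. Then $\tilde w\in\mathcal W$. By Jensen's inequality, the last display also holds for $(u_2,\tilde w)$. Letting $h\to0$ along each direction gives $M(u_2,\tilde w)\succeq0$.

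For small $\eta$ we have $\|u_2-u_1\|_\infty<\varepsilon/3$. Choose a smooth $\phi$ that vanishes on $[-\varepsilon/3,\varepsilon/3]$ and satisfies $|\phi'|\le1$ and $|\phi(t)-t|\le2\varepsilon/3$. Put $\tilde u=\phi\circ u_2$.

Since $|u_2|<\varepsilon/3$ near $\Sigma$, we have $\tilde u\in\mathcal U$. Moreover, $M(\tilde u,\tilde w)\succeq M(u_2,\tilde w)$ and $|\tilde u-\theta u|\le\varepsilon$ on $S$. For the last claim take $\eta<r$, so that $(\tilde u,\tilde w)$ is constant on $B(x_0,r)$. ∎

**Proof of Theorem 4.**

- Lemma 7 gives a set $F\subseteq\Gamma$ with $|F|\le2(d+1)N$ and $D(A\cup F)\le Z$.
- Theorem 2 with $S=A\cup F$ gives a truss with $Z\le J(\sigma)\le J_P\le Z$.
- This truss has at most $N+|F\setminus\Sigma|+dN$ strings, which yields both bounds. ∎

For the next two lemmas, let Assumption 2 hold. Let $\mathcal E$ be the space of pairs $\xi=(u,w)$ on $A$ with $w=0$ on $A\cap\Gamma$. Its dimension $n$ is at most $(d+1)N$. For $\alpha=(z,z')\in\Gamma^2$, let $C_\alpha$ be the set of those $\xi\in\mathcal E$ that extend to a critic on $A\cup\{z,z'\}$.

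The set $C_\alpha$ is convex because $Q$ is concave in the critic. It is closed because Eq. 2 bounds $u(z)$ and $u(z')$ when $\xi$ is bounded. It contains a neighborhood of $0$, since a small $\xi$ can be extended by zero.

**Lemma 6 (two anchors at a time).** *The set $C=\bigcap_\alpha C_\alpha$ consists exactly of the restrictions to $A$ of critics on $K$.*

*Proof.* Restrictions of critics clearly lie in $C$. Conversely, let $\xi\in C$, and set $w=0$ on $\Gamma$ and $u=0$ on $\Sigma$. Any two points of $K$ lie in some set $A\cup\{z,z'\}$, so $v=\mathrm{id}-w$ is monotone on $K$.

We claim that $u$ is 1-Lipschitz for $c_v$ on $A\cup\Sigma$. Take a chain in $K$ between two points of $A\cup\Sigma$, and cut it at each visit to this set. In each piece, the vertices outside $A$ are consecutive and lie in $\Gamma$. On $\Gamma$ we have $\ell_v(x,y)=\sqrt2|x-y|$. Deleting all of these vertices except the first and the last therefore does not increase the length.

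The shortened piece lies in some $A\cup\{z,z'\}$. A critic on this set that extends $\xi$ agrees with $u$ at both ends of the piece, and it changes by at most $\ell_v$ at each step. Summing over the pieces proves the claim.

Extend $u$ to a function on $K$ that is 1-Lipschitz for $c_v$. Then Eq. 2 holds on $K$. The extension is $\sqrt2$-Lipschitz on $\Gamma$, and the points of $A\setminus\Gamma$ are isolated in $K$. So $(u,w)$ is a critic. ∎

**Lemma 7 (finitely many anchors).** *Under Assumption 1 there is a set $F\subseteq\Gamma$ with $|F|\le2n$ and $D(A\cup F)\le Z$.*

*Proof.* We first show that
$$\alpha_k\to\alpha,\quad\xi\in C_\alpha,\quad0<\theta<1\quad\Longrightarrow\quad\theta\xi\in C_{\alpha_k}\ \text{ for large }k.\tag{9}$$
Extend $\xi$ to a critic on $A\cup\{z,z'\}$ and scale it by $\theta$. Give the points $z_k,z_k'$ of $\alpha_k$ the values at $z,z'$.

For large $k$, points with different limits are distinct, so this assignment is consistent. It vanishes where required on $\Sigma$, because $\Sigma$ is closed. Pairs with different limits satisfy Eq. 2 by Eq. 8 and continuity. Pairs with the same limit carry equal values, so they satisfy it too. This proves Eq. 9.

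Let $C_\alpha^\circ=\{g\in\mathcal E^*:g\le1\text{ on }C_\alpha\}$ be the polar set, and let $H=\bigcup_\alpha C_\alpha^\circ$. We claim that $H$ is compact. Take $g_k\in C^\circ_{\alpha_k}$, and pass to a subsequence with $\alpha_k\to\alpha$.

- If $|g_k|\to\infty$ along a subsequence, then by Eq. 9 a limit point of $g_k/|g_k|$ is nonpositive on $C_\alpha$. This is impossible, because $C_\alpha$ is a neighborhood of $0$.
- So $(g_k)$ is bounded, and by Eq. 9 each of its limit points lies in $C_\alpha^\circ$.

Thus $H$ is compact. It is star-shaped about $0$, and hence connected. The bipolar theorem gives $H^\circ=C$ and $C^\circ=\operatorname{conv}H$. In particular, $C$ is a neighborhood of $0$.

Let $L(\xi)=\int u\,d\mu$, which is a nonzero functional on $\mathcal E$. By Lemma 6 and Theorem 3, $\sup_CL=Z$. Hence $Z>0$ and $L/Z\in\operatorname{conv}H$. By the Fenchel–Bunt theorem, $L/Z$ is a convex combination of elements of $C^\circ_{\alpha_1},\dots,C^\circ_{\alpha_n}$.

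Let $F$ consist of the points that occur in $\alpha_1,\dots,\alpha_n$. Any critic on $A\cup F$ restricts to an element of every $C_{\alpha_j}$, so its value is at most $Z$. ∎

**Proof of Theorem 5.** Let $(u,w)$ be an optimal critic on $K$. By Theorem 3 its value is $Z$. Let $x_0$ lie outside the convex hull of every taut set. Singletons are taut, so $x_0\notin K$. For $c\in\mathbb R$ and $p\in\mathbb R^d$ define, on $K$,
$$h_{c,p}(y)=|x_0-y|^2-\langle p-w(y),x_0-y\rangle-\tfrac12(c-u(y))^2 .$$

We claim that some $h_{c,p}$ is strictly positive. Suppose not. Since $h_{c,p}$ is concave in $(c,p)$, the continuous functions that lie below some $h_{c,p}$ form a convex set. This set misses the open cone of strictly positive functions. By Hahn–Banach, there is a probability measure $\nu$ on $K$ with $\int h_{c,p}\,d\nu\le0$ for all $c$ and $p$.

The integral is affine in $p$, so $\nu$ has barycenter $x_0$. With $c=\int u\,d\nu$ we obtain
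$$0\ge\int h_{c,p}\,d\nu=\frac12\iint Q\,d\nu\,d\nu .$$
As $Q$ is continuous and nonnegative, $\operatorname{supp}\nu$ is taut. Its convex hull is compact and so contains $x_0$, which is a contradiction.

Choose $(c,p)$ with $h_{c,p}>0$. For small $r$, assigning the constant pair $(c,p)$ to $\overline B(x_0,2r)$ gives a critic on $K\cup\overline B(x_0,2r)$. Lemma 5 and Eq. 3 show that every membrane satisfies
$$J(\sigma)\ge Z+\operatorname{tr}\sigma(B(x_0,r)).$$
An optimal membrane therefore vanishes near $x_0$.

For the existence claim, it suffices by Lemma 6 to show that the closed set $C$ is bounded. If $a_i\in\Gamma$, then $w(a_i)=0$. Otherwise, Eq. 2 gives $\langle w(a_i),a_i-z\rangle\le(\operatorname{diam}X)^2$ for all $z\in\Gamma$, and hence for all $z\in\operatorname{conv}\Gamma$. This bounds $w(a_i)$, because $a_i$ is an interior point of $\operatorname{conv}\Gamma$. Eq. 2 for $a_i$ and a point of $\Sigma$ then bounds $u(a_i)$. ∎
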